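# Exactness thresholds for conic relaxations of subset selection on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two conic relaxations of subset selection due to Ben-Ameur and Neto are analysed on instances with $m$ observations and independent normalized Gaussian columns. The number of columns is at least proportional to $m$ and at most polynomial in $m$, and the cardinality bound satisfies $2\le k\le m^{1-\varepsilon}$. For a pure-noise response, the order of magnitude of $k$ at which each relaxation ceases to be exact is determined, logarithms included. It is $m^{1/3}/\log^{2/3}m$ for the basic relaxation and $m^{1/2}/\log^{3/2}m$ for the strengthened one. Below these thresholds, exactness persists at every signal-to-noise ratio when a signal with $k$ coefficients of comparable sizes is added.

*Keywords:* Subset selection, convex relaxation, exactness, random instances

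## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an integer $k$, the subset selection problem asks for
$$Z^\star=\min\{\|y-Ax\|^2:\ \|x\|_0\le k\},$$
where $\|x\|_0$ counts the non-zero entries of $x$. It is NP-hard (Natarajan (1995)). Semidefinite lower bounds were proposed by Bach et al. (2010), Dong et al. (2015) and Atamtürk & Gómez (2019). Ben-Ameur & Neto (2022) obtained two further bounds from convex sets $\tilde{\mathcal P}_k\subset\mathcal P_k$ containing the matrices $xx^\top$ with $\|x\|=1$ and $\|x\|_0\le k$. Later formulations include those of Ben-Ameur (2024), Cifuentes & Li (2026) and Hou et al. (2026).

In their first experiments, Ben-Ameur and Neto draw $y$ independently of $A$. There is then no signal to recover, and many supports are nearly optimal. Yet their Table 2 reports for $\tilde{\mathcal P}_k$ an average gap of $0.00\%$ at $(m,n,k)=(500,100,5)$ and of $0.47\%$ at $(75,100,5)$. The gap rises to $38\%$ at $(75,100,10)$. This suggests a question: *are these relaxations exact on pure noise, and if so, up to which cardinality?*

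We answer it asymptotically for independent normalized Gaussian columns, when $m/K\le n\le m^K$ and $2\le k\le m^{1-1/K}$ for a fixed $K$. The following holds with probability tending to one.

| Relaxation | Exact if | Not exact if |
|---|---|---|
| Bach et al. (2010) | never | $k\ge2$ |
| $\mathcal P_k$ | $k\ll m^{1/3}/\log^{2/3}m$ | $k\gg m^{1/3}/\log^{2/3}m$ |
| $\tilde{\mathcal P}_k$ | $k\ll m^{1/2}/\log^{3/2}m$ | $k\gg m^{1/2}/\log^{3/2}m$ |

The passage from $\mathcal P_k$ to $\tilde{\mathcal P}_k$, which does not enlarge the formulation, thus changes the exponent. The positive statements also hold when a signal with $k$ coefficients of comparable sizes is planted, however weak or strong it is.

The closest earlier results are those of Pilanci et al. (2015) and Dong (2016). They characterize the exactness of the Boolean relaxation and of the optimal perspective relaxation. Their guarantees for Gaussian data concern a problem with a ridge penalty, and require a planted vector whose smallest coefficient is large enough. Neither assumption is made here. For sparse principal component analysis, Krauthgamer et al. (2015) study the limits of a semidefinite relaxation, again for the recovery of a planted vector.

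Section 2 recalls the formulations and states the result. Section 3 contains preliminary facts. Deterministic conditions for exactness are derived in Section 4, and are applied to random data in Sections 5 and 6. Section 7 lists open questions.

## 2. Formulations and main result

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|B|$ for the entrywise absolute value. The columns $a_i$ of $A$ have norm one. Set
$$Q=A^\top A=I+E,\qquad \mu=\max_{i,l}|E_{il}|.$$
For an index set $N$, $A_N$ is a column submatrix, while $Q_N$ and $E_N$ are principal submatrices.

Let $f_k(b)$ be the Euclidean norm of the $k$ entries of $b$ of largest modulus. Its dual $\|\cdot\|_{(k)}$ is the $k$-support norm of Argyriou et al. (2012). It satisfies (McDonald et al. (2016))
$$\|v\|_{(k)}^2=\min\Big\{\sum_i v_i^2/\pi_i:\ 0\le\pi_i\le1,\ \sum_i\pi_i\le k\Big\},\tag{1}$$
with $0/0=0$. For $B\succeq0$ define
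$$r_i=\Big(B_{ii}^2+\|(B_{il})_{l\ne i}\|_{(k-1)}^2\Big)^{1/2},\qquad z_i=r_i^2/B_{ii},$$
and consider the cones
$$\begin{aligned}
\mathcal R_1&=\{B\succeq0:\ \textstyle\sum_{i,l}|B_{il}|\le k\operatorname{Tr}B\},\\
\mathcal R_2&=\{B\succeq0:\ \max_i z_i\le\operatorname{Tr}B,\ \ \|r\|_{(k)}\le\operatorname{Tr}B\},\\
\mathcal R_3&=\{B\succeq0:\ \max_i z_i\le\operatorname{Tr}B,\ \ \textstyle\sum_i z_i\le k\operatorname{Tr}B\}.
\end{aligned}$$

We have $\mathcal R_2=\operatorname{cone}(\mathcal P_k)$ and $\mathcal R_3=\operatorname{cone}(\tilde{\mathcal P}_k)$. Indeed, in Ben-Ameur & Neto (2022), constraints (17c) and (17d) read $\|u\|_{(k)}\le1$ and $\|(X_{il})_{l\ne i}\|_{(k-1)}\le w_i$. By (1), the constraints on $\lambda^i,\beta^i$ in their (31) also express the latter inequality. Choosing $w$ and $u$ as small as possible gives $u=r$, and hence the descriptions above.

The associated bounds are
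$$Z_\ell=\inf\{\Phi(v,B):\ B\succeq vv^\top,\ B\in\mathcal R_\ell\},\qquad 
\Phi(v,B)=\|y\|^2-2y^\top Av+\operatorname{Tr}(QB).\tag{2}$$
The same paper shows that $Z_1\le Z_2\le Z_3\le Z^\star$, that $Z_1$ is the bound of Bach et al. (2010), and that $Z_3$ is the value of its final formulation (32).

We now describe the random model. Let $G_1,\dots,G_n,G_0$ be independent standard Gaussian vectors in $\mathbb R^m$, and set
$$a_i=G_i/\|G_i\|,\qquad y=A\beta+G_0,\qquad L=\log n.$$
Fix $K\ge2$ and let $m\to\infty$ with
$$m/K\le n\le m^K,\qquad 2\le k\le m^{1-1/K}.\tag{3}$$
The vector $\beta$ is deterministic. Writing $\beta_{(k)}$ for the $k$th largest of the $|\beta_i|$, we assume
$$\|\beta\|_0\le k,\qquad \|\beta\|_\infty\le K\big(\beta_{(k)}+\sqrt L\big).\tag{4}$$
This allows $\beta=0$, as well as $k$ equal coefficients of any size. Below, "w.h.p." means with probability tending to one, and $c,C$ are positive constants depending only on $K$.

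**Theorem 1.** *Assume (3) and (4), and put*
$$\theta_2=k^3L^2/m,\qquad \theta_3=k^2L^3/m.$$

*(i) For large $m$, $Z_1<Z^\star$ almost surely.*

*(ii) If $\ell\in\{2,3\}$ and $\theta_\ell\to0$, then w.h.p. $Z_\ell=Z^\star$, and (2) has a unique optimal solution. This solution is $(x,xx^\top)$, where $x$ solves the subset selection problem.*

*(iii) If $\ell\in\{2,3\}$, $\theta_\ell\to\infty$ and $\beta=0$, then w.h.p. $Z_\ell<Z^\star$.*

Part (ii) covers designs on which other bounds vanish. Let $n>m$, let $P$ be the projector onto $\ker A$, and let $Av=y$. Then $B=vv^\top+tP$ gives $\Phi(v,B)=0$. If $n\ge m+p$, all principal submatrices of $P$ of order at most $p$ are almost surely positive definite. For large $t$, this point is therefore feasible for level $p$ of the hierarchy of Atamtürk & Gómez (2019), with all indicator variables equal to $k/n$.

## 3. Preliminary results

### 3.1. Three elementary relations

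For $b\ge0$ we have $b_i^2+f_{k-1}((b_l)_{l\ne i})^2\le f_k(b)^2$. The Cauchy–Schwarz inequality then gives the following inequality, already noted by Ben-Ameur and Neto:
$$(|B|b)_i\le f_k(b)\,r_i.\tag{5}$$
Next, suppose $v$ is supported in a set of size $k+1$ containing two distinct indices $l,l'$. In (1), let these two indices share one unit of weight, and give weight one to the other elements of the set. This yields
$$\|v\|_{(k)}^2\le\|v\|^2+2|v_lv_{l'}|.\tag{6}$$

To a set $S$ of $k$ linearly independent columns we attach the least-squares fit $x$ supported on $S$, together with
$$s=\|x\|^2,\qquad \varrho=y-Ax,\qquad h=A^\top\varrho.$$
Note that $h_S=0$. If $B\succeq vv^\top$, put $d=v-x$ and $\Delta=B-vv^\top+dd^\top\succeq dd^\top$. Then
$$B=xx^\top+xd^\top+dx^\top+\Delta,\qquad \Phi(v,B)-\|\varrho\|^2=-2h^\top d+\operatorname{Tr}(Q\Delta).\tag{7}$$

*Proof of Theorem 1(i).* Almost surely, an optimal $S$ has $h\ne0$, and the numbers $|x_i|$, $i\in S$, are distinct. Hence $\|x\|_1^2<k\|x\|^2$. For small $\epsilon>0$, the vector $v=x+\epsilon h$ satisfies $vv^\top\in\mathcal R_1$ and $\Phi(v,vv^\top)<Z^\star$. □

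### 3.2. Standard probabilistic facts

Besides Gaussian, chi-square and binomial tail bounds, we use the following facts.

**(F1)** For a fixed set $N$, $\|E_N\|\le C(\sqrt{|N|}+t)/\sqrt m$ with probability at least $1-2e^{-t^2}$, provided this bound is at most one (Vershynin (2012), Theorem 5.58).

**(F2)** A non-negative $1$-Lipschitz function of a uniform unit vector of $\mathbb R^p$ differs from its $L^2$ norm by more than $t$ with probability at most $2e^{-cpt^2}$ (Vershynin (2018), Chapter 5).

**(F3)** For a fixed $x$ with $\|x\|^2\le m/8$, we have $\mathbb E\exp(-x^\top Ex)\le\exp(16\|x\|^4/m)$. A proof is given in Appendix A.

The entries $E_{il}$, $i<l$, are pairwise independent, with mean $0$, variance $1/m$ and fourth moment at most $3/m^2$.

### 3.3. A change of measure

The optimal support depends on all the data, so its columns are not independent. We avoid this difficulty by fixing $S$, parametrizing the data by $x$ and $h$, and summing over $S$. Sums of this Kac–Rice type are classical in counting the metastable states of spin glasses (Bray & Moore (1980)).

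Take independent standard Gaussian vectors $g\in\mathbb R^n$ and $\tilde G_0,\dots,\tilde G_n\in\mathbb R^m$, and let $\xi=\beta+g$. For a $k$-set $S$, put $U=S\cup\operatorname{supp}\beta$. The *auxiliary instance* for $S$ is built as follows.

1. Set $G_i=\tilde G_i$ for $i\in U$. Let $\nu$ be the projection of $\tilde G_0$ onto the orthogonal complement of these vectors.
2. Let $x$ equal $\xi$ on $S$ and zero elsewhere. Let $h_U$ equal $\xi$ on $U\setminus S$ and zero on $S$. Set $\varrho=\nu+A_UQ_U^{-1}h_U$ and $y=A_Sx_S+\varrho$.
3. For $l\notin U$, obtain $G_l$ from $\tilde G_l$ by replacing its coordinate along $\varrho/\|\varrho\|$ with $g_l$.

Since $A_U^\top\varrho=h_U$, the notation agrees with Section 3.1. Moreover,
$$h_l=g_l\,\|\varrho\|/\|G_l\|\qquad(l\notin U).\tag{8}$$
Given $S$ and $\beta$, the vector $g$ can therefore be recovered from the instance. We define it by the same formulas in the true model.

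**Lemma 1.** *The true law of $(G_1,\dots,G_n,y)$ has the following density with respect to the law of the auxiliary instance for $S$:*
$$\Lambda_S=\frac{\det Q_S}{\sqrt{\det Q_U}}\exp\Big(-\tfrac12(x-\beta)^\top E(x-\beta)-\tfrac12h_U^\top(Q_U^{-1}-I)h_U\Big).\tag{9}$$

*Proof.* Condition on $(G_i)_{i\in U}$. In both models, $\nu$ has the same law and is independent of $x_U+h_U$. In both, the remaining $G_l$ are independent standard Gaussian vectors given $y$. It thus suffices to compare the laws of $x_U+h_U$.

In the auxiliary model this law is $\mathcal N(\beta_U,I)$. In the true model, $A_U^\top y=Q_Ux_U+h_U$ has law $\mathcal N(Q_U\beta_U,Q_U)$. The linear map $x_U+h_U\mapsto Q_Ux_U+h_U$ is block triangular, with determinant $\det Q_S$. Dividing the two densities gives (9). □

## 4. Conditions for exactness

### 4.1. Sufficient conditions

We assume that a threshold $\tau$ separates the fitted coefficients from the residual correlations. This is a usual stationarity condition (Beck & Eldar (2013)), and related conditions occur in Pilanci et al. (2015) and Dong (2016). The next result shows how the two cones differ: the certificate for $\mathcal R_3$ uses the margin of each variable, whereas that for $\mathcal R_2$ uses only the smallest margin.

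**Proposition 1.** *Let $R\ge2$, and suppose $|h_l|<\tau<|x_i|\le R\tau$ for all $i\in S$ and $l\notin S$. Define the margins*
$$\gamma_i=\min\Big\{\tfrac12,\ \Big|\frac{|x_i+h_i|}{\tau}-1\Big|\Big\},\qquad\gamma_*=\min_i\gamma_i.$$
*Let $N\supseteq S$ be such that $\gamma_l\ge2R^3k\mu$ for all $l\notin N$. Then $(x,xx^\top)$ is the unique optimal solution of (2)*

*(a) for $\ell=3$, if $E_N+\frac14\operatorname{Diag}(\gamma_N)\succ0$;*

*(b) for $\ell=2$, if $E_N+\frac14\gamma_*I\succ0$.*

*Proof.* Scale $y$ so that $\tau=1$, and put $\kappa=k+s$. Then $k\le s\le R^2k$. Let $E'$ equal $E$ on $N\times N$ and zero elsewhere, and set $h'=h+(E-E')x$. We have $h'=h$ on $N$, while
$$1-|h'_l|\ge(2R^3-R)k\mu\ge R\kappa\mu\qquad(l\notin N).\tag{10}$$
In particular $|h'_l|<1$ for every $l$.

If $M$ is symmetric and $Mx=-h'$, then (7) becomes
$$\Phi(v,B)-\|\varrho\|^2=\operatorname{Tr}\big((I+E'-M)\Delta\big)+\operatorname{Tr}\big((M+E-E')B\big).$$
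Put $\Sigma=\sum_{l\notin N}\sum_i|B_{il}|$, so that $|\operatorname{Tr}((E-E')B)|\le2\mu\Sigma$. It is enough to find such an $M$ with
$$I+E'-M\succ0,\qquad \operatorname{Tr}(MB)\ge2\mu\Sigma\quad\text{for all }B\in\mathcal R_\ell.\tag{11}$$
Indeed, we then have $\Phi(v,B)\ge\|\varrho\|^2$, and equality forces $\Delta=0$ and $d=0$.

(a) Define vectors $p,\bar p,b$ by
$$(p_i,\bar p_i,b_i)=\begin{cases}(1/x_i,\ 1/|x_i|,\ |x_i|),& i\in S,\\ (h'_i,\ \max\{|h'_i|,\tfrac12\},\ 1),& i\notin S.\end{cases}$$
With $\zeta=x+h'$, set
$$\kappa M=\operatorname{Diag}(k+s\bar p_i^2)-p\zeta^\top-\zeta p^\top.$$
From $p^\top x=k$ and $\zeta^\top x=s$ we get $Mx=-h'$. Since $f_k(b)=\sqrt s$, inequality (5) gives, for $B\in\mathcal R_3$,
$$2\bar p^\top|B|b\le\sum_i2\sqrt s\,\bar p_ir_i\le\sum_i(z_i+s\bar p_i^2B_{ii})\le\sum_i(k+s\bar p_i^2)B_{ii}.$$
Hence $\kappa\operatorname{Tr}(MB)\ge2\bar p^\top|B|(b-|\zeta|)$. As $b\ge|\zeta|$ and $\bar p_i\ge1/R$, (10) yields the second condition in (11).

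For the first condition, note that $\zeta_i-p_i$ equals $x_i(1-p_i^2)$ on $S$ and vanishes elsewhere. For every $w$,
$$2(p^\top w)(\zeta^\top w)\ge-\tfrac12\big((\zeta-p)^\top w\big)^2\ge-\tfrac s2\sum_{i\in S}(1-p_i^2)w_i^2.$$
Therefore
$$I-M\succeq\frac{s}{2\kappa}\operatorname{Diag}(1-\bar p_i^2)\succeq\frac14\operatorname{Diag}(1-\bar p_i^2).$$
The numbers $1-\bar p_i^2$ are all positive, and they are at least $\gamma_i$ on $N$. This proves (11).

(b) Put $\lambda=1/(1+\gamma_*)$, $\zeta=x+h'/\lambda$ and $M=\lambda(I-\zeta\zeta^\top/s)$. Then $Mx=-h'$ and $I-M\succeq(1-\lambda)I\succeq\frac14\gamma_*I$.

Let $b$ equal $|x|$ on $S$ and $1/\lambda$ elsewhere. Again $f_k(b)=\sqrt s$ and $b\ge|\zeta|$. For $B\in\mathcal R_2$, (5) gives $b^\top|B|b\le\sqrt s\,b^\top r\le s\operatorname{Tr}B$. Using (10),
$$\operatorname{Tr}(MB)\ge\frac\lambda s\,b^\top|B|(b-|\zeta|)\ge\frac{R\kappa\mu}{s}\,\Sigma\ge2\mu\Sigma.\qquad\square$$

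### 4.2. Necessary conditions

Let $S$ be optimal, with $k$ non-zero coefficients, and let $j\notin S$. After renumbering the columns, changing their signs and scaling $y$, we may assume
$$S=\{1,\dots,k\},\qquad 1=x_1\le\dots\le x_k,\qquad h_j\ge0.\tag{12}$$
Put $\delta=1-h_j$ and $\delta_+=\max\{\delta,0\}$. Comparing $x$ with the $k$-sparse vector $x+e_j-e_1$ gives
$$\delta\ge E_{1j}\ge-\mu.\tag{13}$$
Exactness of a relaxation forces stronger lower bounds on $\delta$.

**Proposition 2.** *Assume (12), $k\ge7$ and $x_2\le2$.*

*(a) Suppose $Z_3=Z^\star$. Let $u$ be supported in $\{2,\dots,k\}$, with $x^\top u=0$ and $\|u\|\le1$. Then $w=e_j-e_1+u$ satisfies*
$$4\delta_++w^\top Ew+\sum_{i=2}^k\big(2(x_i-1)+6/k\big)u_i^2\ge0.$$

*(b) Suppose $Z_2=Z^\star$. Let $q$ be a unit vector supported in $S$, with $x^\top q=0$ and $q^\top Eq\le0$. Then*
$$2\delta+3(x_2-1)+3\mu+\tfrac12q^\top Eq\ge0.$$

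*Proof.* Both parts use matrices $B$ supported on $S\cup\{j\}$. By (6), applied with $k-1$,
$$r_i^2\le\|Be_i\|^2+2|B_{il}B_{il'}|.\tag{14}$$
We choose $\{l,l'\}=\{1,j\}$ for $2\le i\le k$, $\{2,j\}$ for $i=1$, and $\{1,2\}$ for $i=j$. Terms of order $\epsilon^2$ are omitted from the first-order expansions below.

(a) The case $u=0$ follows from (13). Otherwise let $\sigma=\sum_{i=2}^k u_i^2/x_i^2$ and $\eta=(1-6/k)\sigma$, so that $0<\eta<\|u\|^2\le1$. In (7) take
$$d=\epsilon(1+\eta)e_j,\qquad \Delta=\epsilon(ww^\top+\eta e_je_j^\top).$$
For small $\epsilon>0$ we have $\Delta\succeq dd^\top$, and $\operatorname{Tr}B=s+\epsilon(2+\|u\|^2+\eta)$.

For $i\in S$, the identity $x^\top w=-1$ gives
$$\|Be_i\|^2=sx_i^2-2\epsilon x_iw_i,\qquad B_{ii}=x_i^2+\epsilon w_i^2,\qquad B_{ij}=\epsilon\big(w_i+(1+\eta)x_i\big)\ge0.$$
For the index $j$ we have, exactly,
$$\|Be_j\|^2=\epsilon^2\big((1+\eta)^2s+\eta^2+\|u\|^2\big),\quad B_{jj}=\epsilon(1+\eta),\quad B_{1j}=\epsilon\eta,\quad B_{2j}\le3\epsilon(1+\eta).$$
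Thus (14) yields
$$\begin{aligned}
z_i&\le s+\epsilon(2+2\eta-su_i^2/x_i^2)\qquad(2\le i\le k),\\
z_1&\le s+\epsilon(2+4\eta-s),\\
z_j&\le\epsilon\big((1+\eta)s+7\eta+\|u\|^2\big).
\end{aligned}$$
Each bound is strictly below $\operatorname{Tr}B$ for small $\epsilon$. Summing them, and using $s\ge k$ and $\|u\|^2\ge\sigma$, we obtain
$$\sum_iz_i-k\operatorname{Tr}B\le\epsilon\big((k+s+9)\eta-s\sigma-(k-1)\|u\|^2\big)\le-2\epsilon\sigma.$$
Hence $B\in\mathcal R_3$ for small $\epsilon$. Exactness and (7) imply
$$2(1+\eta)\delta+w^\top Ew+\|u\|^2-\eta\ge0.$$
The claim follows because $1-(1-6/k)x_i^{-2}\le2(x_i-1)+6/k$.

(b) Put $\gamma=x_2-1$, $w=e_j-(e_1+e_2)/2$ and $t=x+w$. Then $x^\top t=s-1-\gamma/2$ and $\|t\|^2=s-\frac12-\gamma$. Fix $\omega>\frac12+3\gamma$ and let
$$B=xx^\top+\epsilon(tt^\top+\omega qq^\top).$$
Its trace is $s+\epsilon T$ with $T>s+2\gamma$. From (14),
$$r_i^2\le sx_i^2+2\epsilon x_it_i(s+\gamma/2)\quad(i\in S),\qquad r_j\le\epsilon\sqrt{\|t\|^2+2t_1t_2}=\epsilon\sqrt s.$$
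For $i\in S$ we have $B_{ii}\operatorname{Tr}B\ge sx_i^2+2\epsilon x_it_i\sqrt{sT}$, where $t_i>0$ and $\sqrt{sT}>s+\gamma/2$. Also $z_j\le\epsilon s$. So $\max_iz_i\le\operatorname{Tr}B$ for small $\epsilon$.

By (6),
$$\|r\|_{(k)}^2\le\|r\|^2+2r_1r_j\le s^2+2\epsilon\big((s-1-\gamma/2)(s+\gamma/2)+s\big)\le s^2+2\epsilon s^2.$$
Since $T>s$, it follows that $B\in\mathcal R_2$ for small $\epsilon$.

The pair $(x+\epsilon t,B)/(1+\epsilon)$ is therefore feasible in (2). Exactness implies
$$-2h_j+\tfrac32+w^\top Ew+\omega(1+q^\top Eq)\ge0.$$
Use $w^\top Ew\le3\mu$ and let $\omega$ decrease to $\frac12+3\gamma$. □

## 5. Exactness below the thresholds

We first study the margins of the vector $\xi=\beta+g$, whose entries are independent. Let $\hat S$ index its $k$ entries of largest modulus. Let $t_+$ and $t_-$ be the $k$th and $(k+1)$th largest moduli, and put
$$\tau=\frac{t_++t_-}{2},\qquad \gamma_i^0=\min\Big\{\tfrac12,\ \Big|\frac{|\xi_i|}\tau-1\Big|\Big\}.$$
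We write $X=O_P(a)$ when $X/a$ is bounded in probability.

**Lemma 2.** *Assume (3) and (4). W.h.p., $\|g\|_\infty\le2\sqrt L$, $t_-\le2\sqrt L$ and $\|\xi\|_\infty\le C\tau$. There is a set $N\supseteq\hat S$, depending only on $g$, such that w.h.p. $\gamma^0_l\ge1/(5L)$ for all $l\notin N$, and*
$$|N|=O_P(k),\qquad \Sigma_1:=\sum_{i\in N}\frac1{\gamma_i^0}=O_P(kL^2),\qquad \Sigma_2:=\sum_{i\in N}\frac1{(\gamma_i^0)^2}=O_P(k^2L^2).$$
*In particular, $1/\min_i\gamma_i^0=O_P(kL)$.*

*Proof.* The event $\Omega=\{\|g\|_\infty\le2\sqrt L\}$ holds w.h.p. It implies $t_-\le2\sqrt L$ and $t_+\ge\beta_{(k)}-2\sqrt L$. Since $k\le(Kn)^{1-1/K}$, w.h.p. at least $k$ indices outside $\operatorname{supp}\beta$ satisfy $|g_i|\ge c\sqrt L$. So $t_+\ge c\sqrt L$, and (4) gives $\|\xi\|_\infty\le C\tau$.

Let $t_i$ be the $k$th largest of the $|\xi_l|$ with $l\ne i$. It is independent of $\xi_i$, and it equals $t_-$ if $i\in\hat S$ and $t_+$ otherwise. Put $D_i=\big||\xi_i|-t_i\big|/\sqrt L$. On $\Omega$,
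$$\big||\xi_i|-\tau\big|\ge D_i\sqrt L/2,\qquad \tau\le(2+D_i/2)\sqrt L.$$
Consequently $\gamma_i^0\ge\min\{1,D_i\}/5$.

We claim that
$$\mathbb E\big[\mathbf 1_\Omega\,\#\{i:D_i\le\epsilon\}\big]\le C\epsilon kL\qquad(0<\epsilon\le1/L).\tag{15}$$
Each index in $\operatorname{supp}\beta$ contributes at most $2\epsilon\sqrt L$, because the density of $|\xi_i|$ is at most one. For any other index, only values $t_i\le3\sqrt L$ matter. Within distance $1/\sqrt L$ of such a value, the Gaussian density varies by a bounded factor. Hence
$$\mathbb P(D_i\le\epsilon\mid t_i)\le C\epsilon L\ \mathbb P(|\xi_i|>t_i\mid t_i).$$
Since $\sum_i\mathbb P(|\xi_i|>t_i)=k$, this proves (15).

Take $N=\hat S\cup\{i:D_i\le1/L\}$. Then $|N|=O_P(k)$ by (15). For fixed $a\ge1$, all $D_i$ exceed $1/(akL)$, except with probability $C/a+o(1)$. Apply (15) on the dyadic intervals between $1/(akL)$ and $1/L$. On $\Omega$, the expected contributions of these intervals to $\Sigma_1$ and $\Sigma_2$ are $O(kL\log(2ak))$ and $O(ak^2L^2)$. The elements of $\hat S$ with $D_i>1/L$ contribute $O(kL)$ and $O(kL^2)$. Markov's inequality concludes the proof. □

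*Proof of Theorem 1(ii).* Under (3), $\theta_2\to0$ implies $\theta_3\to0$. So $\theta_3\to0$ in both cases.

Call $S$ *certified* if the hypotheses of the relevant part of Proposition 1 hold for it. By uniqueness, at most one set is certified in any instance. Lemma 1 therefore gives
$$\mathbb P(\text{some set is certified})=\sum_S\mathbb E[\Lambda_S\mathbf 1_{\mathcal C_S}]\ge\mathbb E[\Lambda_{\hat S}\mathbf 1_{\mathcal C_{\hat S}}],\tag{16}$$
where $\mathcal C_S$ is the event that $S$ is certified in its auxiliary instance. It suffices to show that $\Lambda_{\hat S}\to1$ in probability and that $\mathcal C_{\hat S}$ holds w.h.p. We condition on $g$ and take $S=\hat S$. The vectors $\tilde G_i$ remain independent and Gaussian.

*The density.* By Lemma 2, the vectors $x-\beta$ and $h_U$ have at most $2k$ non-zero entries, each of modulus at most $4\sqrt L$. For a fixed vector $v\in\mathbb R^U$,
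$$\mathbb E\|E_U\|_F^2\le\frac{4k^2}m,\qquad \mathbb E(v^\top E_Uv)^2\le\frac{2\|v\|^4}m,\qquad \mathbb E\|E_Uv\|^2\le\frac{2k\|v\|^2}m.$$
For the two vectors above, all these bounds are $O(k^2L^2/m)=o(1)$. Since $E$ has zero diagonal, the logarithms of both determinants in (9) are $O(\|E_U\|_F^2)$ w.h.p. Finally, $Q_U^{-1}-I=-E_U+E_UQ_U^{-1}E_U$. It follows that $\Lambda_{\hat S}\to1$ in probability.

*The margins.* W.h.p., $\|\varrho\|^2$ and all $\|G_l\|^2$ equal $m+O(\sqrt{mL})$. By (8), $h_l=\xi_l(1+O(\sqrt{L/m}))$ uniformly for $l\notin S$. Now $kL\sqrt{L/m}=\sqrt{\theta_3}\to0$. By Lemma 2, w.h.p. $\tau$ still separates $x$ from $h$, and $\gamma_i\ge\gamma_i^0/2$ for every $i$.

*The Gram matrix.* Let $I+\tilde E$ be the Gram matrix of the normalized vectors $\tilde G_1,\dots,\tilde G_n$. Step 3 of the construction changes only coordinates along $\varrho$. W.h.p., every $G_i$ and $\tilde G_i$ has a coordinate of size $O(\sqrt L)$ in that direction; for $i\in U$ this follows from $|h_i|\le2\sqrt L$. Hence
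$$\max_{i,l}|E_{il}-\tilde E_{il}|\le CL/m,\qquad \mu\le C\sqrt{L/m}.\tag{17}$$
Thus $k\mu=o(1/L)$, and the condition on the indices outside $N$ in Proposition 1 holds w.h.p.

For $\ell=2$, (F1) and (17) give $\|E_N\|=O_P(\sqrt{k/m})$. Therefore $\|E_N\|/\gamma_*=O_P(\sqrt{\theta_2})$, and Proposition 1(b) applies w.h.p.

For $\ell=3$, let $\Gamma=\operatorname{Diag}(\gamma^0_N)$ and $W=\Gamma^{-1/2}\tilde E_N\Gamma^{-1/2}$. Expand $\operatorname{Tr}W^4$ over closed walks of length four. The expected product of the entries of $\tilde E$ along a walk is $m^{-3}$ if its vertices are distinct. It is at most $3m^{-2}$ if two opposite vertices coincide. So
$$\mathbb E[\operatorname{Tr}W^4\mid g]\le\frac{6\Sigma_2\Sigma_1^2}{m^2}+\frac{\Sigma_1^4}{m^3}=O_P(\theta_3^2).$$
By (17), replacing $\tilde E$ with $E$ changes $W$ by at most $CL\Sigma_1/m=O_P(\theta_3)$ in Frobenius norm. Hence $\|\Gamma^{-1/2}E_N\Gamma^{-1/2}\|<1/8$ w.h.p., and Proposition 1(a) applies. □

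## 6. Loss of exactness above the thresholds

Throughout this section $\beta=0$. Thus $U=S$, $x_S=g_S$ and $\varrho=\nu$. We show that no support has a margin as large as Proposition 2 requires.

### 6.1. The margin of the optimal support

Let $\mathcal G$ be the event that all of the following hold:

- $\|y\|^2$ and all $\|G_i\|^2$ lie within $C\sqrt{mL}$ of $m$;
- $\mu\le C\sqrt{L/m}$, and $\|E_N\|\le C\sqrt{kL/m}$ whenever $|N|\le2k$;
- $\|A^\top y\|_\infty\le2\sqrt L$, and at least $2k$ entries of $|A^\top y|$ exceed $c\sqrt L$.

By (F1), a union bound and standard tail estimates, $\mathcal G$ holds w.h.p. On $\mathcal G$, every $k$-set has $\|x\|^2\le CkL$. Since $\|\varrho\|^2=\|y\|^2-\|Ax\|^2$, equation (8) gives
$$h_l=g_l\Big(1+O\Big(\frac{\psi}{kL}\Big)\Big)\quad(l\notin S),\qquad\text{where }\ \psi=\sqrt{\theta_3}+\theta_3/L.\tag{18}$$
Note also that $kL\mu\le C\psi$.

Let $H(a)=\mathbb P(|\mathcal N(0,1)|>a)$. We recall that $a\le-H'(a)/H(a)\le a+1$ for $a\ge0$. For a $k$-set $S$, let $j\notin S$ maximize $|g_j|$, and define
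$$t=\min_{i\in S}|x_i|,\qquad \delta=1-\frac{|h_j|}t,\qquad \chi_S=k\log\frac{H(|g_j|)}{H(t)}.$$
Number the elements of $S$ by increasing $|x_i|$, and set $Y_i=\log\big(H(t)/H(|x_i|)\big)$.

In the auxiliary instance, the variables $-\log H(|g_i|)$ are independent standard exponentials. By memorylessness, $Y_2\le\dots\le Y_k$ are the order statistics of $k-1$ such variables. They are independent of $t$ and of $(g_l)_{l\notin S}$.

**Lemma 3.** *On $\mathcal G$, an optimal set $S$ satisfies*
$$|x_i|/t-1\le CY_i/L\quad(i\in S),\qquad |g_j|\le C\sqrt L,\qquad \chi_S\ge c\,kL\,\delta_+-C\psi.$$

*Proof.* Choose a $k$-set $S'$ disjoint from $S$ on which $|A^\top y|\ge c\sqrt L$. Then
$$\|(A^\top y-h)_{S'}\|\le\|E_{S\cup S'}\|\,\|x\|=o(\sqrt{kL}).$$
So $\|h\|_\infty\ge c\sqrt L$, with a smaller constant. By (13), $\|h\|_\infty\le(1+\mu)t$. Together with $\|x\|^2\le CkL$, this gives $c\sqrt L\le t\le C\sqrt L$.

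The first claim follows from $Y_i\ge t(|x_i|-t)$. By (18), $|g_j|\le t\big(1-\delta+C\psi/(kL)\big)$, where $-\mu\le\delta\le1$. This proves the second claim. Integrating the bounds on $-H'/H$ between this value and $t$ proves the third. □

**Lemma 4.** *For each $S$, let $\mathcal W_S$ be an event whose probability in the auxiliary instance, given $t$ and $(g_l)_{l\notin S}$, is at most $\pi$. Then, in the true model and for every real $a$,*
$$\mathbb P\big(\mathcal G\text{ holds, and some }S\text{ satisfies }\mathcal W_S\text{ and }\chi_S\ge a\big)\le\sqrt\pi\,e^{-a+C\psi}.$$

*Proof.* Fix $S$ and work in its auxiliary instance. The variable $H(t)$ is the maximum of $k$ independent uniform variables on $[0,1]$. The variable $V=H(|g_j|)$ is the minimum of $n-k$ further ones. Hence
$$\mathbb P(\chi_S\ge a)\le e^{-a}\,\mathbb EV^k=e^{-a}\binom nk^{-1}.$$

Since $\det Q_S\le1$, (9) gives $\Lambda_S^2\le\exp(-x^\top Ex)$. When $\|x\|^2\le CkL$, (F3) yields $\mathbb E[\Lambda_S^2\mid g]\le e^{C\psi}$. By the Cauchy–Schwarz inequality, the expectation of $\Lambda_S\mathbf 1_{\mathcal G\cap\mathcal W_S}$ given $t$ and $(g_l)_{l\notin S}$ is at most $\sqrt\pi e^{C\psi}$. These conditioning variables determine $\chi_S$. Apply Lemma 1 and sum over the $\binom nk$ sets. □

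We use these lemmas as follows. Suppose that, on $\mathcal G$, exactness forces an optimal $S$ to satisfy either $\mathcal W_S$ or $kL\delta_+\ge b-C\psi$. Lemma 3 always gives $\chi_S\ge-C\psi$, and in the second case it gives $\chi_S\ge cb-C\psi$. Applying Lemma 4 twice, the second time to the sure event, we obtain
$$\mathbb P(Z_\ell=Z^\star)\le\mathbb P(\mathcal G^c)+e^{C\psi}\big(\sqrt\pi+e^{-cb}\big).\tag{19}$$

### 6.2. Proof of Theorem 1(iii) for $\ell=3$

Since $\theta_3\to\infty$, we have $k\ge m^{1/3}$ for large $m$. Set
$$i_0=\lceil km^{-1/(4K)}\rceil,\qquad J=\{i_0,\dots,\lfloor k/2\rfloor\}.$$
By (3),
$$\psi=o(\theta_3),\qquad \theta_3L=o(i_0),\qquad \frac1k+\sqrt{\frac{kL}m}=o\Big(\frac{i_0}{kL}\Big),\qquad \log\frac k{2i_0}\ge cL.\tag{20}$$
Change the signs of the columns so that $x\ge0$ and $h_j\ge0$. Let $\Gamma$ be the diagonal matrix with entries $\Gamma_{ii}=C_1i/(kL)$, $i\in J$, where $C_1$ is a large constant. Let $\Pi$ be the projector onto the orthogonal complement of $\Gamma^{-1/2}x_J$. Define
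$$T=\Pi\,\Gamma^{-1/2}A_J^\top,\qquad \Theta=\|T(a_j-a_1)\|^2.$$

We identify two exceptional events in the auxiliary instance. The first is that $Y_i>8i/k$ for some $i\in J$. Among $k-1$ exponential variables, the expected number below $8i/k$ is at least $1.9\,i$ for large $k$. By Chernoff's bound, this event has probability at most $e^{-ci_0}$.

For the second event, write the projection of $a_j$ onto $\nu^\perp$ as $\alpha\omega$, with $\alpha\ge0$ and $\|\omega\|=1$. Given $g$, $A_S$, $\nu$ and $\alpha$, the vector $\omega$ is uniform on the unit sphere of $\nu^\perp$. Also $T\nu=0$. If $\|E_S\|\le\frac12$, then
$$\|T\|^2\le\frac{CkL}{i_0},\qquad \|T\|_F^2\ge\frac12\sum_{i\in J\setminus\{i_0\}}\Gamma_{ii}^{-1}\ge ckL^2.$$
This harmonic sum is the source of the third logarithm in $\theta_3$.

The function $\omega\mapsto\|\alpha T\omega-Ta_1\|$ is $\|T\|$-Lipschitz, and its mean square is at least $\alpha^2\|T\|_F^2/m$. By (F2), for a small constant $c_1$, the event
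$$\|E_S\|\le\tfrac12,\qquad\alpha\ge\tfrac12,\qquad\Theta<c_1kL^2/m$$
has probability at most $e^{-ci_0}$ given $g$. Let $\mathcal W_S$ be the union of the two exceptional events. We may take $\pi=2e^{-ci_0}$.

Now suppose that $\mathcal G$ holds, $Z_3=Z^\star$, $S$ is optimal and $\mathcal W_S$ fails. Lemma 3 gives $\alpha\ge\frac12$, so $\Theta\ge c_1kL^2/m$. By Lemma 3 and (20), we also have $x_2\le2t$ and
$$2(x_i/t-1)+6/k+\|E_S\|\le\Gamma_{ii}\qquad(i\in J),$$
provided $C_1$ is large enough.

Take $u=-\Gamma^{-1/2}T(a_j-a_1)$, extended by zero outside $J$. Then
$$x^\top u=0,\qquad u_J^\top\Gamma u_J=\Theta,\qquad u^\top E(e_j-e_1)=-\Theta.$$
Moreover, $\Theta\le4\mu^2\operatorname{Tr}\Gamma^{-1}\le CkL^3/m$. Hence $\|u\|^2\le C\theta_3L/i_0\le1$. Proposition 2(a) applies and gives
$$4\delta_+\ge\Theta-2\mu.$$
Thus $kL\delta_+\ge c\theta_3-C\psi$. By (20), the right-hand side of (19) tends to zero. □

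### 6.3. Proof of Theorem 1(iii) for $\ell=2$

By passing to subsequences, we may assume that $\theta_3$ either tends to infinity or is bounded. The first case follows from Section 6.2, since $Z_2\le Z_3$. In the second case $\psi=O(1)$. Also $k\to\infty$, because $\theta_2\to\infty$.

In the auxiliary instance, the columns of $A_S$ are independent of $g$. By (F1) and Chebyshev's inequality, w.h.p.
$$\|E_S\|\le C\sqrt{k/m},\qquad \|E_S\|_F^2\ge k^2/(2m).$$
Since $\operatorname{Tr}E_S=0$, the moduli of the negative eigenvalues of $E_S$ sum to at least
$$\frac{\|E_S\|_F^2}{2\|E_S\|}\ge ck\sqrt{k/m}.$$
A single eigenvalue contributes at most $C\sqrt{k/m}$. Therefore the second smallest eigenvalue is w.h.p. at most $-c_2\sqrt{k/m}$, for a constant $c_2>0$.

Let $\mathcal W_S$ be the event that this last property fails or that $Y_2>\theta_2^{1/4}/k$. We may take $\pi=o(1)$.

Suppose that $\mathcal G$ holds, $Z_2=Z^\star$, $S$ is optimal and $\mathcal W_S$ fails. The span of the two lowest eigenvectors of $E_S$ contains a unit vector $q$ orthogonal to $x$, and $q^\top Eq\le-c_2\sqrt{k/m}$. By Lemma 3, $|x_2|/t-1\le C\theta_2^{1/4}/(kL)=o(1)$. Proposition 2(b) gives
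$$kL\delta\ge c\sqrt{\theta_2}-C\theta_2^{1/4}-C\psi.$$
This lower bound tends to infinity, so the right-hand side of (19) tends to zero. □

## 7. Conclusion and further research directions

On the random instances considered here, the relaxations of Ben-Ameur and Neto need neither a signal nor a ridge penalty to be exact. On pure noise, the smallest margin has order $1/(k\log n)$ below the thresholds. For $\mathcal P_k$ it must dominate $\sqrt{k/m}$, the norm of the interaction among the selected columns. For $\tilde{\mathcal P}_k$ it need only dominate a second-order term, of size $k\log^2n/m$ near the threshold.

The proof of Proposition 1(b) uses only the inequalities $b^\top|B|b\le f_k(b)^2\operatorname{Tr}B$, numbered (18) in Ben-Ameur & Neto (2022). Together with positive semidefiniteness, they therefore have the same threshold as the whole of $\mathcal P_k$.

Theorem 1 does not give the limiting probability of exactness when $\theta_\ell$ tends to a positive constant, nor the size of the gap above the threshold. It also leaves open correlated columns, such as those of the autoregressive instances of Ben-Ameur and Neto, and signals that violate (4).

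## Appendix A. Justification of (F3)

Let $s=\|x\|^2\le m/8$, and let $A'$ be an independent copy of $A$. Since the columns are independent and centered, the decoupling inequality (Vershynin (2018), Section 6.1) gives, for every convex function $F$,
$$\mathbb EF\Big(\sum_{i\ne l}x_ix_l\,a_i^\top a_l\Big)\le\mathbb EF\big(4(Ax)^\top A'x\big).$$
A uniform unit vector $a$ satisfies $\mathbb Ee^{v^\top a}\le e^{\|v\|^2/(2m)}$. Hence $\mathbb Ee^{v^\top Ax}\le e^{s\|v\|^2/(2m)}$.

Let $G$ be an independent standard Gaussian vector in $\mathbb R^m$. Applying the last bound first to $A'$ and then to $A$, we obtain
$$\mathbb Ee^{-x^\top Ex}\le\mathbb Ee^{8s\|Ax\|^2/m}=\mathbb Ee^{4\sqrt{s/m}\,G^\top Ax}\le\mathbb Ee^{8s^2\|G\|^2/m^2}=\Big(1-\frac{16s^2}{m^2}\Big)^{-m/2}\le e^{16s^2/m}.$$
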